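# A DUALITY GAP IN THE ABSTRACT TRANSPORTATION PROBLEM WITH CONTINUOUS COST

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Formulating the question
3. Conditions that suffice
4. Building spaces that carry measures
5. The sources
6. The sinks
7. Non-existence of potentials

## 1. Introduction

In this paper we construct a transportation problem with a continuous cost in which every feasible flow costs one, while no feasible system of prices is worth more than zero.

The question comes from the last theorem of Faden's *The Abstract Transportation Problem*. Faden allows sources and sinks to form arbitrary topological spaces whose open sets are measurable. The cost is bounded, continuous and product measurable. His theorem 17 shows that an optimal flow then has dual prices of equal value, provided the product space has the strong Lindelöf property. This proviso plays no part in his construction of the prices. It enters only at the last step, and one might suspect that a better argument would remove it.

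How much of it is needed? There are two evident ways to weaken it: impose it on just one of the two spaces, or drop the word "strong". We show that either change may be made (theorem 1), but not both together (theorem 3).

The main result is the example (theorem 2). Its spaces are locally compact, locally countable and Hausdorff. Its capacities and requirements are Borel probabilities, and its cost takes only the values 0 and 1. The spaces are not metrizable. No axioms beyond the usual ones of set theory (ZFC) are used.

The difficulty is that continuity calls for many open sets, and each of them must be given a measure. The discrete topology makes any cost continuous, but ZFC does not supply a probability on all subsets of a set which vanishes on points. Most of our work goes into finding topologies that meet both demands.

## 2. Formulating the question

Let $(A,\Sigma',\mu')$ and $(B,\Sigma'',\mu'')$ be probability spaces, each with a topology whose open sets are measurable. Let $r$ be a bounded continuous function on $A\times B$, measurable for the product sigma-field $\Sigma'\times\Sigma''$. We call these data a *continuous problem*.

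A *flow* is a measure $\phi$ on $\Sigma'\times\Sigma''$ with marginals $\mu'$ and $\mu''$. The *primal value* is the infimum of $\int r\,d\phi$ over all flows. The *dual value* is the supremum of

$$\int_B q\,d\mu''-\int_A p\,d\mu' \tag{1}$$

over bounded measurable $p,q$ satisfying

$$q(y)-p(x)\le r(x,y)\quad\text{for all }x\in A,\ y\in B. \tag{2}$$

Integrating (2) shows that the dual value never exceeds the primal. A pair satisfying (2) is a *measure potential* for $\phi$ if equality holds $\phi$-almost everywhere, that is, if (1) equals the cost of $\phi$.

A space is *Lindelöf* if every open cover has a countable subcover. It has the *strong Lindelöf property* if every subspace is Lindelöf. A measure is *$\tau$-additive* if the measure of any upward directed union of open sets is the supremum of their measures.

We pause to review what is known. Kellerer (1984) proved that the two values agree for Radon marginals. Ramachandran and Rüschendorf (1995) proved it for all bounded measurable costs when one marginal is perfect,[^1] and later (2000) asked whether perfectness can be dropped. Rigo (2020) records this as open. He shows that continuity can take its place when the spaces are metric and one marginal is concentrated on a separable set. As he notes, it is consistent with ZFC that every Borel probability on a metric space is so concentrated. Thus no metrizable version of our example can be constructed in ZFC. Bachir (2025) obtains duality for separable Baire measures on completely regular spaces.

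Our example implies that perfectness cannot simply be dropped. Its purpose, however, is to show that duality fails even under Faden's topological hypotheses, with a jointly continuous cost and all open sets measurable. We know of no earlier example of this kind.

Several tools are borrowed. Section 4 adapts the method of Juhász, Kunen and Rudin (1976) and van Douwen (1992), which refines a metric topology one point at a time. Our measures are modeled on Dieudonné's, which gives mass one to each closed unbounded set of countable ordinals; see Gardner and Pfeffer (1984) for such measures. The device that keeps flows off the cheap routes is the one-time pad of cryptography.

[^1]: A probability is *perfect* if the range of each real measurable function contains a Borel set of full measure for the distribution of that function.

## 3. Conditions that suffice

We begin with the positive result, which is the easier half. Case (c) extends Rigo's result for bounded continuous costs beyond metric spaces.

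**Theorem 1:** In a continuous problem, assume any one of the following:

(a) $A$ has no uncountable discrete subspace (as when $A$ has the strong Lindelöf property);

(b) $A\times B$ is Lindelöf;

(c) $\mu'$ is $\tau$-additive.

Then the dual value is attained and equals the primal value. In particular, every optimal flow has a measure potential.

**Proof:** We may assume $0\le r\le1$. Let $V$ be the primal value, and $m=\mu'\times\mu''$. For measurable $p,q$ with values in $[0,1]$, and bounded measurable $w\ge0$ on $A\times B$, put

$$L(p,q;w)=\int q\,d\mu''-\int p\,d\mu'+\int(r-q+p)\,w\,dm .$$

If $w',w''$ are the marginal densities of $w$, then

$$\max_{p,q}L=\int rw\,dm+\int(w'-1)^+d\mu'+\int(1-w'')^+d\mu''\ \ge V. \tag{3}$$

To see the inequality, divide $w$ by $\max(1,w')$, and then treat the new right marginal in the same way. Both marginal densities are now at most one, and the missing mass is at most the sum of the last two integrals in (3). Adding the suitably normalized product of the two residual marginals gives a flow, at an extra cost no greater than the missing mass.

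The pairs $(p,q)$ form a weakly compact convex subset of $L^2(\mu')\times L^2(\mu'')$. The function $L$ is affine and weakly continuous in $(p,q)$, and affine in $w$. Under these conditions $\max\inf L=\inf\max L$ (Fan, 1953). So one pair has $L\ge V$ for every $w$. Taking $w=0$ shows that (1) is at least $V$. Taking large multiples of indicators shows that (2) holds $m$-almost everywhere.

We must make (2) hold everywhere. Fix rationals $a,b$ and $\epsilon>0$, and put $A_0=\{p<a\}$, $B_0=\{q>b\}$, $c=b-a$. Then $r>c$ almost everywhere on $A_0\times B_0$. We claim that, after deleting null sets from $A_0$ and $B_0$, we have $r\ge c-\epsilon$ throughout their product. By Fubini's theorem, a first deletion makes every section of $\{r\le c\}\cap(A_0\times B_0)$ null.

In case (c), delete from $A_0$ the union of all open sets that meet $A_0$ in a null set. By $\tau$-additivity this removes a null set. For each $y\in B_0$, the open set $\{x\mid r(x,y)<c\}$ is among those deleted, and the claim follows.

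In the other cases, suppose the claim is false. Avoiding countably many null sections at each step, we can choose $(x_\alpha,y_\alpha)\in A_0\times B_0$, for all countable ordinals $\alpha$, so that

$$r(x_\alpha,y_\alpha)<c-\epsilon,\qquad r(x_\alpha,y_\beta)>c\quad(\alpha\ne\beta).$$

The $x_\alpha$ form an uncountable discrete subspace, contrary to (a). Also, $A\times B$ is covered by open rectangles on which $r$ oscillates by less than $\epsilon$. Each contains at most one $(x_\alpha,y_\alpha)$, contrary to (b).

Now collect the deleted sets over all $a,b,\epsilon$. Put $p=1$ on those in $A$ and $q=0$ on those in $B$. Then (2) holds everywhere, and (1) is unchanged. QED

## 4. Building spaces that carry measures

Sources and sinks will be built by the same procedure. We write $\omega_1$ for the set of countable ordinals, and $\mathfrak c$ for the first ordinal of the cardinality of the continuum. Every countable subset of $\mathfrak c$ is bounded in $\mathfrak c$.[^2]

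[^2]: For the set theory used here see Jech (2003); for Bernstein sets and meager sets see Oxtoby (1980).

Let $Z$ be a metric space homeomorphic to the Cantor set, with a Borel probability $\lambda$. It has countably many *clopen* (closed and open) subsets. Fix a sequence of pairs $(j_n,U_n)$ in which each pair consisting of a positive integer and a clopen set occurs infinitely often.

We put a topology on $X=\mathfrak c$ by recursion. At stage $x$ two things are supplied:

- a point $\xi(x)\in Z$, different from all earlier ones;
- sets $W_1(x),W_2(x),\dots$, each empty or a basic neighborhood of an earlier point.

Choose $n_1<n_2<\cdots$ so that $\xi(x)\in U_{n_k}$, the diameters of the $U_{n_k}$ tend to zero, and every positive integer occurs infinitely often among the $j_{n_k}$. The *basic neighborhoods* of $x$ are

$$\{x\}\cup\bigcup_{k\ge m}\Big(W_{n_k}(x)\cap\xi^{-1}(U_{n_k})\Big)\qquad(m=1,2,\dots). \tag{4}$$

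A set is open if it contains a basic neighborhood of each of its points.

The map $\xi$ is continuous and one-to-one, so $X$ is Hausdorff. By induction, the sets (4) are countable, open and compact. (Each piece of the union is compact, and any neighborhood of $x$ contains all but finitely many pieces.) In particular they are clopen. Initial segments of $X$ are open, and later stages do not change their topology. If all $W_n(x)$ are empty, then $x$ is isolated.

A *sigma-ideal* is a non-empty family of sets closed under subsets and countable unions. Once a sigma-ideal is specified, we call its members *small* and all other sets *large*.

**Lemma 1:** Let a sigma-ideal on $X$ be given, with $X$ large. Suppose that, for all large sets $E_1,E_2,\dots$, every small $S$, and every closed $K\subset Z$ with $\lambda(K)>0$, there is an $x$ with

$$x\notin S,\qquad \xi(x)\in K,\qquad W_n(x)\cap E_n\neq\emptyset\ \text{ for all }n. \tag{5}$$

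Then $X$ has a Borel probability for which every small Borel set is null.

**Proof:** For closed $D\subset X$, let $D^*$ be the set of $z\in Z$ such that $D\cap\xi^{-1}(U)$ is large for every clopen $U$ containing $z$. Then $D^*$ is closed. The set $D\setminus\xi^{-1}(D^*)$ is a countable union of small sets, hence small. Let $\mathcal J$ be the sigma-ideal generated by the small sets and all the sets $\xi^{-1}(D^*)\setminus D$.

We claim that $\xi^{-1}(K)\notin\mathcal J$ whenever $K$ is closed and $\lambda(K)>0$. Otherwise

$$\xi^{-1}(K)\subset S\cup\bigcup_j\big(\xi^{-1}(D_j^*)\setminus D_j\big)$$

for some small $S$ and closed $D_1,D_2,\dots$. Let $E_n$ be $D_{j_n}\cap\xi^{-1}(U_n)$ if that set is large, and $X$ otherwise. Take $x$ as in (5). For some $j$ we have $\xi(x)\in D_j^*$ and $x\notin D_j$. Whenever $j_{n_k}=j$, the set $D_j\cap\xi^{-1}(U_{n_k})$ is large, so the $k$-th piece of (4) meets $D_j$. Hence every neighborhood of $x$ meets the closed set $D_j$, a contradiction.

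By inner regularity of $\lambda$, a Borel set $L\subset Z$ with $\xi^{-1}(L)\in\mathcal J$ is therefore null. Consider the sets $E\subset X$ that differ from some $\xi^{-1}(L)$, $L$ Borel, by a member of $\mathcal J$. They form a sigma-field containing all closed sets and all small sets. By what was just shown, the rule $\mu(E)=\lambda(L)$ is well defined and countably additive. It vanishes on small sets. Restrict it to the Borel field. QED

A subset of $\omega_1$ is *stationary* if it meets every closed unbounded subset. We fix a set $T$ of countable limit ordinals such that $T$ and $\omega_1\setminus T$ are both stationary.

**Lemma 2:** Let $f$ assign a countable ordinal to each finite sequence of countable ordinals, and let $T'$ be stationary. Then there are $\alpha_1<\alpha_2<\cdots$, with limit $\delta\in T'$, such that $f(\alpha_1,\dots,\alpha_n)<\delta$ for all $n\ge0$.

**Proof:** The limit ordinals closed under $f$ form a closed unbounded set. Take $\delta\in T'$ in this set, and any sequence increasing to $\delta$. QED

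We use this as follows. Suppose a construction proceeds in steps $n=1,2,\dots$, and step $n$ can produce a countable ordinal exceeding any prescribed $\alpha_n$. Fix its choices in advance as functions of $\alpha_1,\dots,\alpha_n$. Then we can arrange that $\alpha_n\uparrow\delta\in T'$ and that all the ordinals produced stay below $\delta$. We can also make $\delta$ exceed any given countable ordinal.

## 5. The sources

Let $C=\{0,1\}^{\mathbb N}$, with coordinatewise addition modulo 2. Let $\Omega=C\times C$, with its fair-coin measure $\lambda$. Fix a *Bernstein set* $P\subset C$: both $P$ and its complement meet every uncountable closed set in $\mathfrak c$ points. By Fubini's theorem, every Borel subset of $\Omega$ of positive measure contains points with $\mathfrak c$ different first coordinates in $P$, and likewise in $C\setminus P$.

Given a null Borel set $Q\subset\Omega^k$, call $(z_1,\dots,z_i)$ *safe* for $Q$ if the section of $Q$ at this tuple is null. For $i=k$ this means that the tuple is outside $Q$. The empty tuple is safe, and almost every one-term extension of a safe tuple of length less than $k$ is safe.

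Enumerate the null Borel subsets of all the spaces $\Omega^k$ as $Q^s$ $(s<\mathfrak c)$. Enumerate the meager $F_\sigma$ subsets of $C$ as $F^s$ $(s<\mathfrak c)$.

We build $A$ by the procedure of section 4, with $Z=\Omega$. Along with the topology we define a relation $\prec$, a *rank* $\rho(t)<\omega_1$, and a *tag* $e_t\in C$. A *cone* is a set of the form $\{t\mid t\succ s\}$; its subsets are said to lie *above* $s$. A *chain* is a set totally ordered by $\prec$.

A *task* consists of an infinite or empty sequence $(s_n)$ in $\mathfrak c$, and a closed $K\subset\Omega$ of positive measure. There are $\mathfrak c$ tasks. Assign one to each stage, so that each is assigned to unboundedly many stages. At stage $t$, if some $s_n\ge t$, replace the sequence by the empty one. Then proceed as follows.

*Order and rank.* Put $s\prec t$ iff $s\preceq s_n$ for some $n$. Let $\delta=\sup_n(\rho(s_n)+1)$, the empty supremum being zero. Put

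$$\rho(t)=\delta\ \text{ if }\delta\notin T,\qquad \rho(t)=\delta+1\ \text{ if }\delta\in T. \tag{6}$$

By induction, $\prec$ is a strict partial order, $t$ has countably many predecessors, and rank increases strictly along $\prec$. No rank belongs to $T$.

*Tag and coordinates.* By Baire's theorem, choose $e_t$ outside all $F^s$ with $s\prec t$. Next choose $\xi(t)=(u_t,v_t)\in K$, with $u_t\in P$ different from all earlier $u_s$, and write

$$d_t=(u_t,\ v_t+e_t). \tag{7}$$

We require that, whenever $s,t_1,\dots,t_i\prec t$ and $(d_{t_1},\dots,d_{t_i})$ is safe for $Q^s$ and not of full length, it remain safe when $d_t$ is appended. These countably many conditions exclude only a null set of values of $\xi(t)$, so the choice is possible.

*Neighborhoods.* If the sequence is infinite, $s_1\prec s_2\prec\cdots$, and $\delta\notin T$, let $W_n(t)$ be a basic neighborhood of $s_n$, lying above $s_{n-1}$ when $n>1$. Otherwise let all $W_n(t)$ be empty. Part (i) of the next lemma, proved along with the recursion, shows that this can be done.

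**Lemma 3:**

(i) Each basic neighborhood of $t$ is a chain with greatest element $t$. Cones are open, and $\rho$ is continuous for the order topology of $\omega_1$.

(ii) Each non-empty countable $M\subset A$ has an isolated point $t$ above all its members. If $\delta=\sup_{s\in M}(\rho(s)+1)$ belongs to $T$, we may take $\rho(t)=\delta+1$. Ranks are unbounded in $\omega_1$.

(iii) If $t\succ s$, then $e_t\notin F^s$. If $Q^s\subset\Omega^k$ and $s\prec t_1\prec\cdots\prec t_k$, then $(d_{t_1},\dots,d_{t_k})\notin Q^s$.

(iv) $A$ has a Borel probability $\mu'$ giving every cone measure one.

**Proof:** (i) Assume the assertions at all points before $t$. If the $W_n(t)$ are empty there is nothing to prove. Otherwise $W_n(t)$ is a chain above $s_{n-1}$ with greatest element $s_n$. So these sets, together with $t$, form a chain. Any $s\prec t$ lies below all but finitely many of them. The ranks on $W_n(t)$ lie in $(\rho(s_{n-1}),\rho(s_n)]$, and so converge to $\delta=\rho(t)$.

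(ii) List $M$ in an infinite sequence with $s_1=s_2$, and take a sufficiently late stage with such a task. Unboundedness of the ranks follows by transfinite induction.

(iii) This follows from the choice of $e_t$, and by induction on the length of the safe tuple.

(iv) Call a set small if it misses some cone. By (ii) the small sets form a sigma-ideal, and $A$ is large. Let $E_n,S,K$ be as in Lemma 1, with $S$ missing the cone above $s_0$. Choose successively $s_n\in E_n$ with $s_n\succ s_{n-1}$ and with rank exceeding a prescribed ordinal. By Lemma 2 we can make these ranks converge to an ordinal outside $T$. A sufficiently late stage with task $((s_n),K)$ then satisfies (5). Lemma 1 gives $\mu'$. The complement of a cone is closed and small, hence null. QED

Each sink will be cheap to reach from just one countable chain of sources. To make the cost product measurable, we shall write that chain into the coordinates of the sink.

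**Definition:** A sequence $y\in\Omega^{\mathbb N}$ *lists* the countable set $H\subset A$ if the set of its terms with first coordinate in $P$ is exactly $\{d_t\mid t\in H\}$.

**Lemma 4:** Let $K\subset\Omega^{\mathbb N}$ be closed, with $\lambda^{\mathbb N}(K)>0$. There is an $s_K\in A$ such that every non-empty countable chain above $s_K$ is listed by $\mathfrak c$ members of $K$.

**Proof:** For $i_1<\dots<i_k$, let $g_{i_1\dots i_k}(z_1,\dots,z_k)$ be the measure of the section of $K$ obtained by fixing these coordinates at these values. For $k=0$ this is $\lambda^{\mathbb N}(K)$. Fix $i_1,\dots,i_{k-1}$ and $z_1,\dots,z_{k-1}$. Mean-zero functions of different coordinates are orthogonal. So Bessel's inequality, applied to the indicator of the section, gives

$$\sum_{i>i_{k-1}}\int\big[g_{i_1\dots i_{k-1}i}(z_1,\dots,z_{k-1},z)-g_{i_1\dots i_{k-1}}(z_1,\dots,z_{k-1})\big]^2d\lambda(z)\le1 .$$

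Hence, outside a null Borel set $Q_k\subset\Omega^k$,

$$\lim_{i\to\infty}g_{i_1\dots i_{k-1}i}(z_1,\dots,z_k)=g_{i_1\dots i_{k-1}}(z_1,\dots,z_{k-1}) \tag{8}$$

for all $i_1<\dots<i_{k-1}$. Enlarge $Q_k$ to a null Borel set invariant under permutations of the coordinates. Each $Q_k$ is some $Q^s$; take $s_K$ above these countably many points $s$.

Let $H$ be a chain as stated, enumerated without repetition as $t_1,t_2,\dots$. By Lemma 3(iii) and symmetry, $(d_{t_1},\dots,d_{t_k})\notin Q_k$. Put $\kappa=\lambda^{\mathbb N}(K)/2$. By (8) we can choose even integers $i_1<i_2<\cdots$ so that, for each $k$,

$$g_{i_1\dots i_k}(d_{t_1},\dots,d_{t_k})>\kappa. \tag{9}$$

Let $I$ be the set of these integers, and let $f(w)$ be the measure of the section of $K$ at $w\in\Omega^I$. Since $K$ is closed, $f$ is upper semi-continuous, by Fatou's lemma. The left side of (9) is an average of $f$ over points whose first $k$ coordinates agree with $d=(d_{t_1},d_{t_2},\dots)$. So $f>\kappa$ somewhere in every neighborhood of $d$, and $f(d)\ge\kappa$.

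Fill the coordinates outside $I$ one at a time with points of $(C\setminus P)\times C$, keeping the remaining section of positive measure. By Fubini's theorem there are $\mathfrak c$ choices at each step. Each resulting sequence lists $H$, and belongs to $K$ because $K$ is closed. QED

## 6. The sinks

A *string* is a non-empty countable clopen chain in $A$. By Lemma 3(i), every point above $s$ belongs to a string above $s$. For strings we write $R\sqsubset H$ if $R$ is an interval of $H$: that is, $R\subset H$, and $R$ contains each member of $H$ lying between two of its own.

The sets $\{\rho\le\alpha\}$ are clopen. If $\delta\in T$, those with $\alpha<\delta$, together with $\{\rho>\delta\}$, cover $A$. This gives a way to make new strings.

*Gluing rule.* Let $H$ be a non-empty countable chain with all ranks below some $\delta\in T$. If $H\cap\{\rho\le\alpha\}$ is clopen for each $\alpha<\delta$, then $H$ is a string.

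A *block* is a triple $h=(\theta,H,\theta')$, where $\theta,\theta'\in T$ and $H$ is a string with all ranks strictly between $\theta$ and $\theta'$. For $\alpha<\theta<\beta<\theta'$, let $O_h(\alpha,\beta)$ consist of the blocks $(\theta_1,H_1,\theta_1')$ such that

$$\alpha<\theta_1\le\theta,\qquad \beta<\theta_1'\le\theta',\qquad H_1\text{ and }H\text{ agree on }\{\theta<\rho\le\beta\}. \tag{10}$$

These sets decrease as $\alpha$ and $\beta$ increase. If $h_1\in O_h(\alpha,\beta)$, then $O_{h_1}(\alpha,\beta)\subset O_h(\alpha,\beta)$. They therefore define a topology on the blocks, in which they form a countable base of open neighborhoods at $h$.

**Lemma 5:** The set of pairs $(t,(\theta,H,\theta'))$ with $t\in H$ is clopen in the product of $A$ and the space of blocks.

**Proof:** Fix $t$ and $h=(\theta,H,\theta')$. The rank of $t$ is neither $\theta$ nor $\theta'$. If $\rho(t)<\theta$, take $\alpha=\rho(t)$; then $\{\rho\le\alpha\}$ misses every $H_1$ in (10). If $\rho(t)>\theta'$, then $\{\rho>\theta'\}$ misses every such $H_1$. In the remaining case take $\beta=\rho(t)$. On the neighborhood $\{\theta<\rho\le\beta\}$ of $t$, every such $H_1$ agrees with the clopen set $H$. In each case membership is locally constant. QED

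We now build $B$ by the procedure of section 4, with $Z=\Omega^{\mathbb N}$ and measure $\lambda^{\mathbb N}$. We write $\eta$ in place of $\xi$. Each $b\in B$ will carry a block $h(b)=(\theta_b,H_b,\theta_b')$.

A task now consists of a block $h=(\theta,H,\theta')$, a sequence $(b_n)$ in $\mathfrak c$, and a closed $K\subset\Omega^{\mathbb N}$ containing $\mathfrak c$ sequences that list $H$. There are $\mathfrak c$ tasks, and we assign each to unboundedly many stages. Every block occurs in a task, since $K$ may be the whole space.

At stage $b$, put $h(b)=h$, and let $\eta(b)\in K$ be a sequence listing $H$ that has not been used before. If all $b_n<b$ and $h(b_n)\to h$, choose basic neighborhoods $W_n(b)$ of $b_n$ so small that each neighborhood of $h$ contains the blocks of all points of $W_n(b)$, for all large $n$. Otherwise let all $W_n(b)$ be empty.

This choice is possible if $h(\cdot)$ is continuous at earlier points, because $h$ has a countable base of open neighborhoods. It makes $h(\cdot)$ continuous at $b$ in turn. Thus $h(\cdot)$ is continuous on $B$.

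**Definition:** A set $E\subset B$ is *large* if for every $\alpha<\omega_1$ there is an $s\in A$ such that

$$\text{for every string }R\text{ above }s,\text{ some }b\in E\text{ has }\theta_b>\alpha\text{ and }R\sqsubset H_b. \tag{11}$$

Otherwise it is *small*. Thus $S$ is small iff there is an $\alpha$ such that every cone contains a string $R$ for which

$$\theta_b>\alpha\ \text{ and }\ R\sqsubset H_b\quad\text{imply}\quad b\notin S. \tag{12}$$

**Lemma 6:** $B$ has a Borel probability $\mu''$ for which every small Borel set is null.

**Proof:** We verify the premises of Lemma 1.

First, $B$ is large. Given $\alpha$, take $\theta\in T$ with $\theta>\alpha$, and $s$ with $\rho(s)>\theta$. Every string $R$ above $s$ occurs in a block $(\theta,R,\theta')$, and this block is some $h(b)$.

Next, the small sets form a sigma-ideal. Only countable unions need attention. Let $S_1,S_2,\dots$ be small; a single $\alpha$ serves for all of them. In a given cone choose strings $R_1,R_2,\dots$, each above all points of the preceding one, with $R_n$ satisfying (12) for $S_n$. All ranks on $R_n$ can be made to exceed a prescribed $\alpha_n$. By Lemma 2 we may arrange that $\alpha_n\uparrow\delta\in T$, with all these ranks below $\delta$. By the gluing rule, $R=\bigcup R_n$ is a string. Since each $R_n\sqsubset R$, it satisfies (12) for $\bigcup S_n$.

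It remains to prove (5). Let $E_1,E_2,\dots$ be large, let $S$ be small with ordinal $\alpha_0$ in (12), and let $K$ be closed of positive measure. We shall find points $b_n\in E_n$ whose blocks converge. We fix the lower end of the limit block first.

Given $\alpha_n$, choose $s_n$ satisfying (11) for $E_n$ and $\alpha_n$. Raising $s_n$ preserves (11), so we may assume $s_n\succ s_K$ and $\rho(s_n)>\alpha_n$. By Lemma 2, arrange that $\alpha_n\uparrow\theta\in T$, with $\theta>\alpha_0$ and all $\rho(s_n)<\theta$. Lemma 3(ii) gives an isolated point $t$, above every $s_n$, with

$$\rho(t)=\theta+1. \tag{13}$$

Choose a string $R$ above $t$ satisfying (12) for $S$ and $\alpha_0$, and put $R_1=\{t\}\cup R$.

We now build upward. Suppose $R_n$ is a string with least element $t$. It lies above $s_n$, so there is a $b_n\in E_n$ with $\theta_{b_n}>\alpha_n$ and $R_n\sqsubset H_{b_n}$. Since $t\in H_{b_n}$, (13) yields

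$$\alpha_n<\theta_{b_n}\le\theta. \tag{14}$$

It also shows that the string $H_n^+=H_{b_n}\cap\{\rho>\theta\}$ has least element $t$. Hence $R_n$ is an initial segment of $H_n^+$. Given a countable ordinal $\gamma_n$, choose an isolated point $z_n$ above all of $H_{b_n}$, with rank exceeding both $\gamma_n$ and $\theta'_{b_n}$. Put

$$R_{n+1}=H_n^+\cup\{z_n\}.$$

By Lemma 2, arrange that $\gamma_n\uparrow\theta'\in T$, with all $\rho(z_n)<\theta'$.

Let $H=\bigcup R_n$. Every $R_n$ and every $H_n^+$ is an initial segment of this chain. In particular $H$ agrees with $R_{n+1}$ on $\{\rho\le\gamma_n\}$. By the gluing rule $H$ is a string, and so $h=(\theta,H,\theta')$ is a block.

For $n>1$, the initial segment $H_n^+$ contains $z_{n-1}$. Therefore

$$\gamma_{n-1}<\theta'_{b_n}<\theta',\qquad H_{b_n}\text{ and }H\text{ agree on }\{\theta<\rho\le\gamma_{n-1}\}. \tag{15}$$

Comparing (14) and (15) with (10), we see that $h(b_n)\to h$.

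Since $H$ lies above $s_K$, Lemma 4 shows that $(h,(b_n),K)$ is a task. Let $b$ be a stage with this task, later than all the $b_n$. Then $\eta(b)\in K$, and $b_n\in W_n(b)\cap E_n$ for all $n$. Finally $\theta_b>\alpha_0$ and $R\sqsubset H_b$, so $b\notin S$. This proves (5). QED

## 7. Non-existence of potentials

We can now assemble the example.

**Theorem 2:** There is a continuous problem with the following properties. $A$ and $B$ are Hausdorff spaces of cardinality $\mathfrak c$, in which every point has a countable compact open neighborhood. The sigma-fields are their Borel fields, and $r$ takes only the values 0 and 1. Every flow has cost 1, but the dual value is 0. Thus every flow is optimal, and none has a measure potential.

**Proof:** Take the spaces and measures of sections 5 and 6, and let

$$G=\{(t,b)\mid t\in H_b\}.$$

Put $r=0$ on $G$ and $r=1$ elsewhere. By Lemma 5 and the continuity of $h(\cdot)$, the set $G$ is clopen. So $r$ is continuous.

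*Measurability.* Write the $i$-th term of $\eta(b)$ as $(\eta_i^1(b),\eta_i^2(b))$. The $u_t$ are distinct members of $P$, and $\eta(b)$ lists $H_b$. Hence

$$G=\bigcup_iG_i,\qquad G_i=\{(t,b)\mid u_t=\eta_i^1(b)\}.$$

The maps $t\mapsto u_t$ and $\eta_i^1$ are continuous into the separable metric space $C$. So each $G_i$ belongs to $\Sigma'\times\Sigma''$.

*The primal.* Flows exist, since $\mu'\times\mu''$ is one. Let $\phi$ be any flow, and fix $i$. The function

$$f(t,b)=v_t+\eta_i^2(b)$$

is product measurable. On $G_i$ the $i$-th term of $\eta(b)$ is $d_t$. So, by (7),

$$f(t,b)=e_t\quad\text{on }G_i. \tag{16}$$

The distribution of $f$ under $\phi$ is a Borel probability on $C$, and so is concentrated on a meager $F_\sigma$ set. (Take a countable dense set of points that are not atoms, and enclose it in a null $G_\delta$.) This meager set is $F^s$ for some $s$. Thus, for $\phi$-almost all $(t,b)$, we have both $f(t,b)\in F^s$ and, by Lemma 3(iv), $t\succ s$. By (16) and Lemma 3(iii), no point of $G_i$ has both properties. Hence $\phi(G_i)=0$ for every $i$, and $\int r\,d\phi=1$.

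*The dual.* Let $D\subset A$ meet every cone, and put

$$S_D=\{b\mid H_b\cap D=\emptyset\}.$$

This set is closed, because $G$ is open. Every cone contains a string $R$ meeting $D$, and such an $R$ satisfies (12) for $S_D$. So $S_D$ is small, and

$$\mu''(S_D)=0. \tag{17}$$

Now let $(p,q)$ satisfy (2), and put $c=\int p\,d\mu'$. The set $D=\{p\le c\}$ has positive measure, so it meets every cone. If $b\notin S_D$, take $t\in H_b\cap D$. Then $q(b)\le p(t)+r(t,b)\le c$. By (17), $\int q\,d\mu''\le c$, so (1) is at most zero. The pair $p=q=0$ attains zero. QED

The gap is the largest possible for a cost with values in $[0,1]$. The proof applies equally to unbounded integrable prices.

Two other familiar properties fail along with duality. Arveson (1974) asked whether a set that is null for all flows must be *marginally null*, that is, contained in $(N'\times B)\cup(A\times N'')$ with $N',N''$ null. Rigo answers yes for open sets, when the spaces are metric and one marginal is separable. Also, on Polish spaces, optimal flows for bounded Borel costs are concentrated on sets where no cyclic exchange of destinations lowers the cost (Beiglböck, Goldstern, Maresch and Schachermayer, 2009).

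**Corollary:** In the problem of theorem 2, the clopen set $G$ is null for all flows but is not marginally null. Moreover, every measurable set $\Gamma$ of positive measure for some flow contains points $(t_1,b_1)$ and $(t_2,b_2)$ with

$$r(t_1,b_2)+r(t_2,b_1)<r(t_1,b_1)+r(t_2,b_2).$$

**Proof:** For the first statement, apply (17) to $D=A\setminus N'$. For the second, remove $G$ from $\Gamma$, and let $D$ be the projection of the remainder on $A$. Then $D$ meets every cone. By (17), some $(t_2,b_2)\in\Gamma\setminus G$ has $b_2\notin S_D$. So there is a $(t_1,b_1)\in\Gamma\setminus G$ with $t_1\in H_{b_2}$. The left side is then at most 1, and the right side is 2. QED

Finally we return to the Lindelöf property.

**Theorem 3:** There is a continuous problem on completely regular Hausdorff spaces, with Borel marginals and a cost taking only the values 0 and 1, in which $A$ is Lindelöf, $B$ is locally compact, every flow has cost 1, and the dual value is 0.

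**Proof:** Add a point $\infty$ of capacity zero to the source space $A$ of theorem 2. Keep $A$ as an open subspace, and let the basic neighborhoods of $\infty$ be the complements of the countable clopen subsets of $A$. The new space is Hausdorff and has a base of clopen sets. It is Lindelöf, since each neighborhood of $\infty$ omits only countably many points. Put $r(\infty,b)=1$ for all $b$.

To check continuity at $(\infty,b)$, take a countable compact open neighborhood $W$ of $b$. The set $L=\bigcup_{b'\in W}H_{b'}$ is countable and open in $A$. It is also closed in $A$, being the projection of the closed set $G\cap(A\times W)$ along a compact factor. The complement of $L$ is therefore a neighborhood of $\infty$, and $r=1$ on its product with $W$.

The cost remains product measurable. Flows and feasible prices restrict to flows and feasible prices of the old problem, with the same values, and $p=q=0$ is still feasible. QED

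We close by seeing what Faden's construction does in these examples. Every sink $b$ has a countable neighborhood. This is small, because $\theta_{b'}$ is bounded on it, and hence null. So every flow has empty support, and the formulas of his theorem 15 give $p=q=0$. This pair is a topological potential, as that theorem asserts, and it is even optimal for the dual. What fails is the step from a topological potential to a measure potential, and no other choice of prices repairs it.

One case lies between theorems 1 and 3, and we have not settled it: that in which $A$ and $B$ are both Lindelöf, but their product is not.
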